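\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tT}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\begin{document}
\title{On the Global Minimum of the Robust PCA in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard robust version of the principal component analysis (PCA) minimizes the sum of the Euclidean distances from the data to a subspace. This problem is NP-hard, and its solutions are in general not nested. We determine its global minimum when the sample size, the ambient dimension and the subspace dimension grow proportionally. The random data may consist of several classes, such as inliers and outliers, with arbitrary bounded covariance matrices. If each class has at least as many points as dimensions, then the problem reduces asymptotically to a weighted PCA with one weight per class. The proof rests on a monotonicity property of the Marchenko--Pastur law. We draw two consequences. For one class with adversarial low rank corruption, the successive Weiszfeld-like algorithm with random starts attains the global minimum asymptotically, for all proportional subspace dimensions at once. For Gaussian inliers among a positive fraction of Gaussian outliers, we obtain the sharp threshold for exact recovery by the global minimizer.
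\end{abstract}

\section{Introduction}

Given points $x_1,\dots,x_N\in\R^d$, the classical PCA looks for the $K$-dimensional affine subspace with the least sum of squared distances from them. An optimal subspace contains the mean, and the optimal subspaces for different $K$ are nested. They can therefore be computed one direction at a time.

To reduce the influence of outliers, one drops the squares \cite{Ding,LM} and considers
\begin{equation}\label{problem}
E(L):=\sum_{i=1}^N\dist(x_i,L),\qquad \hat E_K:=\min\{E(L):L\text{ affine},\ \dim L=K\}.
\end{equation}
None of the above properties survives. Minimizing the sum of distances is NP-hard \cite{CW}, the geometric median need not be an optimal offset \cite[Section 5]{NNSS}, and the minimizers need not be nested \cite{NNSS2,LM,SP}. Neumayer, Nimmer, Setzer and Steidl \cite{NNSS} nevertheless treat $N\ge d$ points in the classical way. They subtract the geometric median and then compute one direction after another by a Weiszfeld-like iteration. They prove that each run converges to a critical point of the corresponding line fitting problem. This leaves open how the result compares with the minimum in \eqref{problem}.

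Guarantees for \eqref{problem} mostly concern inliers on or near a subspace. Recovery by the global minimizer was proved in \cite{LZ14} for fixed dimension and large samples. Sufficient conditions are known for a convex relaxation \cite{LMTZ}, for gradient descent near the true subspace \cite{MZL}, and for a smoothed reweighting algorithm from any starting point \cite{LLMZ}. The sharp threshold is known for Tyler's M-estimator \cite{LZ26}, which minimizes a different functional. We know of no such threshold for \eqref{problem}.

In this paper, we let $N$, $d$ and $K$ grow proportionally and prove the following results.
\begin{itemize}
\item[i)] Suppose that the data consist of finitely many random classes, each having at least as many points as dimensions. Then \eqref{problem} is asymptotically equivalent to a weighted PCA in which only one weight per class has to be optimized (Theorem \ref{thm:main}). The condition on the sample size is sharp.
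\item[ii)] For one class, the algorithm of \cite{NNSS} with random starts is asymptotically a global solver for \eqref{problem}, simultaneously for all $K$ proportional to $d$ (Theorem \ref{thm:alg}). No spectral gap and no moments beyond the second are needed, and strong low rank signals and gross outliers are allowed.
\item[iii)] For Gaussian inliers and at least $d$ Gaussian outliers, we determine the threshold for exact recovery (Theorem \ref{thm:rec}). In the haystack model of \cite{LMTZ}, the required number of inliers per dimension grows like the square root of the number of outliers per dimension. Just below the threshold, the true subspace is still a strict local minimizer, so a first order analysis cannot find the threshold.
\end{itemize}
The starting point is the familiar identity $2p=\inf_{v>0}(v+p^2/v)$ behind Weiszfeld's algorithm. It turns \eqref{problem} into a nonconvex problem in $N$ variables $v_i$. The new observation is that averaging the $v_i$ within a class can asymptotically only lower the spectrum of the weighted covariance matrix.

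\paragraph{Outline of the paper}
Section \ref{sec:prelim} introduces the model and recalls facts on random matrices. The reduction to a weighted PCA is proved in Section \ref{sec:red}. We apply it to the Weiszfeld-like algorithm in Section \ref{sec:alg} and to exact recovery in Section \ref{sec:rec}. Section \ref{sec:size} comments on the sample size, and Section \ref{sec:concl} concludes. Appendix \ref{sec:app} contains a concentration argument.

\section{Marchenko--Pastur Law for Weighted Covariance Matrices}\label{sec:prelim}

We fix $J\in\mathbb N$, $M\ge1$ and a probability law on $\R$ with mean zero and variance one. The indices $1,\dots,N$ are divided into classes $I_1,\dots,I_J$ of sizes $N_1,\dots,N_J$. For $i\in I_l$, let
\begin{equation}\label{model}
x_i=y_i+s_i,\qquad y_i=d^{-1/2}A_lz_i,\qquad A_l\in\R^{d,d_l},\quad\|A_l\|\le M .
\end{equation}
The $A_l$ are deterministic, and all entries of the $z_i\in\R^{d_l}$ are independent with the given law. We assume that
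\begin{equation}\label{size}
d/M\le d_l\le N_l\le Md .
\end{equation}
The $s_i$ span a space of dimension at most $r=o(d)$. Otherwise they are arbitrary and may depend on the $z_i$. They account for class means, strong signals and a small number of adversarial points. For $J=1$ and $d_1=d$, the middle inequality in \eqref{size} is the assumption $N\ge d$ of \cite{NNSS}.

Limits are taken as $d\to\infty$, and the $o$-notation for random quantities refers to convergence in probability. We write w.h.p.\ for ``with probability tending to one''. Positive constants $c,M'$ do not depend on $d$ and may change between occurrences. Eigenvalues $\lambda_j$ are ordered decreasingly, with $\lambda_j=0$ for $j>d$. Set $Y:=(y_1\,\dots\,y_N)$ and, for $v\in(0,\infty)^N$,
\[
C_v:=\sum_{i=1}^N\frac{y_iy_i^\tT}{v_i},\qquad\lambda(v):=\big(\lambda_j(C_v)\big)_{j=1}^d .
\]

The Stieltjes transform of a law $\mu$ is $g_\mu(z):=\int(\lambda-z)^{-1}d\mu(\lambda)$, where $z$ lies in the upper half-plane $\mathbb C_+$. We use the following case of the theorem of Marchenko and Pastur \cite{MP,SB}.

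\begin{theorem}\label{thm:MP}
Let $Z\in\R^{n,n'}$ be a standard Gaussian matrix with $n'/n\to\alpha\in(0,\infty)$. Let $V$ be a deterministic positive diagonal matrix whose spectral distribution tends to a law $\nu$ on $(0,\infty)$. Let $B$ be symmetric and independent of $Z$, with spectral distribution tending almost surely to a deterministic law $\varrho$. Then the spectral distribution of $B+n^{-1}ZV^{-1}Z^\tT$ converges almost surely. The Stieltjes transform $g=g(z)$ of the limit is the unique solution in $\mathbb C_+$ of
\[
g=g_\varrho\Big(z-\alpha\int\frac{d\nu(v)}{v+g}\Big).
\]
\end{theorem}

For $B=0$ we denote the limit by $\mu_{\alpha,\nu}$, and the equation becomes
\begin{equation}\label{MPeq}
z=-\frac1g+\alpha\int\frac{d\nu(v)}{v+g}.
\end{equation}
Our weights depend on the data, so we need estimates which are uniform in $v$. The next lemma is proved in Appendix \ref{sec:app} by the standard methods of \cite{GZ,Cha}.

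\begin{lemma}\label{lem:conc}
Let $\eps>0$.
\begin{enumerate}
\item W.h.p.\ $\|Y\|_F^2\le M'd$. There is $\eta>0$ such that w.h.p.\ the $\lceil\eta d\rceil$ largest eigenvalues of $YY^\tT$ sum to at most $\eps d$.
\item Let $\lambda^G(v)$ be the expectation of $\lambda(v)$ for standard Gaussian $z_i$. Then
\[
\sup_{v\in[\eps,\infty)^N}\|\lambda(v)-\lambda^G(v)\|_1=o(d).
\]
\end{enumerate}
\end{lemma}

\section{Reduction of the Robust PCA to a Weighted PCA}\label{sec:red}

For $\gamma>0$ let $\varphi(x):=\gamma^{-1}\log(1+\gamma x)$, and for $\gamma=0$ let $\varphi(x):=x$. A positive random variable $v$ has the generalized mean
\[
m_\gamma:=\varphi^{-1}\big(\EE\varphi(v)\big)\le\EE v .
\]
The value of the minimum will follow from the case $\gamma=0$. Positive $\gamma$ is only needed to describe the minimizers.

\begin{lemma}\label{lem:order}
Let $v$ have a finitely supported law $\nu$ on $(0,\infty)$, and let $1+\gamma\EE v\le\alpha$. Then, with $m:=m_\gamma$,
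\[
\mu_{\alpha,\nu}([0,x])\le\mu_{\alpha,\delta_m}([0,x])\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
1. We join $v$ to the constant $m$ by
\[
v_t:=\varphi^{-1}\big((1-t)\varphi(v)+t\varphi(m)\big),\qquad t\in[0,1].
\]
Then $\dot v_t=(\varphi(m)-\varphi(v))(1+\gamma v_t)$, and $\EE v_t\le\EE v$ by convexity of $\varphi^{-1}$. Let $\mu_t$ be the Marchenko--Pastur law belonging to $v_t$, and let $g=g_t(z)$ be its Stieltjes transform. For $z\in\mathbb C_+$ we have
\begin{equation}\label{pot}
\Phi_t(z):=-\int\arg(\lambda-z)\,d\mu_t(\lambda)=\Imag\big(zg+\log g-\alpha\EE\log(v_t+g)\big).
\end{equation}
Indeed, by \eqref{MPeq} both sides are imaginary parts of holomorphic functions with derivative $g$, and both vanish on the negative real axis.

Differentiating \eqref{MPeq} in $z$ shows that its right-hand side has a nonzero derivative in $g$. By the implicit function theorem and uniqueness, $g$ is smooth in $t$. Again by \eqref{MPeq}, the bracket in \eqref{pot} is stationary in $g$. Hence
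\begin{equation}\label{deriv}
\partial_t\Phi_t(z)=\frac{\alpha\Imag g}{|g|^2}\,\EE\big[\dot v_t\,\omega(v_t)\big],\qquad\omega(x):=\frac{|g|^2}{|x+g|^2}.
\end{equation}
The imaginary part of \eqref{MPeq} reads $\Imag z=|g|^{-2}\Imag g\,(1-\alpha\EE\omega(v_t))$. Therefore $\EE\omega(v_t)<1/\alpha\le1$.

2. Let $h(x):=(1+\gamma'x)\omega(x)$ with $\gamma'\ge0$, and suppose that $\bar h:=\EE h(v_t)\le1$. The set $\{x\ge0:h(x)\ge\bar h\}$ is a sublevel set of a strictly convex quadratic polynomial. It contains $0$ because $h(0)=1$, so it is an interval $[0,x_0]$. For increasing $f$ it follows that $(f(x)-f(x_0))(h(x)-\bar h)\le0$ for all $x\ge0$. Thus
\begin{equation}\label{cov}
\operatorname{Cov}\big(f(v_t),h(v_t)\big)\le0 .
\end{equation}
First we take $\gamma'=0$ and $f(x)=x$. This gives
\[
\EE\big[(1+\gamma v_t)\omega(v_t)\big]\le(1+\gamma\EE v_t)\,\EE\omega(v_t)\le1 .
\]
So \eqref{cov} also applies with $\gamma'=\gamma$ and $f=\varphi$. The variable $\varphi(v_t)-\varphi(m)=(1-t)(\varphi(v)-\varphi(m))$ has mean zero, and we obtain $\EE[\dot v_t\omega(v_t)]\ge0$ for $t<1$.

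By \eqref{deriv}, we have $\Phi_0\le\Phi_1$ on $\mathbb C_+$. As $z\to x$, the value $\Phi_t(z)$ tends to $\pi\mu_t([0,x])$ unless $x$ is an atom. Right continuity finishes the proof.
\end{proof}

For $v\in(0,\infty)^N$, let $v^\gamma$ be the vector obtained by replacing each entry by the mean $m_\gamma$ of the entries in its class. In particular, $v^0$ consists of the class averages. We call $v$ \emph{admissible} if $1+\gamma v_i^0\le N_l/d_l$ for all $l$ and $i\in I_l$. For $\gamma=0$, every $v$ is admissible by \eqref{size}.

\begin{proposition}\label{prop:avg}
Let $\eps>0$ and $\gamma\ge0$. Uniformly over all admissible $v\in[\eps,\infty)^N$,
\[
\sum_{j=1}^d\big(\lambda_j(v^\gamma)-\lambda_j(v)\big)_+=o(d).
\]
\end{proposition}

\begin{proof}
Round each $1/v_i$ up to a multiple of $1/(n\eps)$, where $n$ is a large integer. This changes $\lambda(v)$ by at most $\|Y\|_F^2/(n\eps)$ in the $\ell_1$ norm. It preserves admissibility and can only increase the $\lambda_j(v^\gamma)$. So we may restrict the $v_i$ to a fixed finite set.

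By Lemma \ref{lem:conc}, it suffices to prove the assertion for $\lambda^G$ along an arbitrary deterministic sequence of such vectors. Passing to a subsequence, we may assume that $N_l/d_l$ and the empirical law of $v$ in each class converge.

Let $Z_l$ have the columns $z_i$, $i\in I_l$, now Gaussian, and let $V_l:=\operatorname{diag}(v_i)_{i\in I_l}$. By rotational invariance, $d^{-1}Z_lV_l^{-1}Z_l^\tT$ is distributed as $O_l\Lambda_lO_l^\tT$. Here $\Lambda_l$ is diagonal and ordered, and $O_l$ is an independent Haar orthogonal matrix. We represent the matrix belonging to $v^\gamma$ as $O_l\Lambda_l'O_l^\tT$ with the same $O_l$. The spectral distributions have bounded expected second moments, so Theorem \ref{thm:MP} and Lemma \ref{lem:order} give $\EE\tr(\Lambda_l'-\Lambda_l)_+=o(d)$.

Multiplying by $A_l$ and $A_l^\tT$ and summing over the independent classes, we get a coupling in which
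\[
C_{v^\gamma}\preceq C_v+\Delta,\qquad\Delta\succeq0,\qquad\EE\tr\Delta=o(d).
\]
By monotonicity of eigenvalues, $\sum_j(\lambda_j(C_{v^\gamma})-\lambda_j(C_v))_+\le\tr\Delta$. Jensen's inequality yields the claim for $\lambda^G$.
\end{proof}

For a linear subspace $L$ we define
\[
S_l:=\sum_{i\in I_l}y_iy_i^\tT,\qquad R_l(L):=\sum_{i\in I_l}\dist(y_i,L)^2,\qquad F(L):=\sum_{l=1}^J\sqrt{N_lR_l(L)} .
\]
Let $\hat F_K$ be the minimum of $F$ in dimension $K$, with $\hat F_K:=0$ for $K>d$. Since $2\sqrt{N_lR_l}=\inf_{u>0}(N_lu+R_l/u)$, this minimum is found among weighted PCAs:
\begin{equation}\label{FK}
\hat F_K=\frac12\inf_{u\in(0,\infty)^J}\Big\{\sum_{l=1}^JN_lu_l+\sum_{j>K}\lambda_j\Big(\sum_{l=1}^J\frac{S_l}{u_l}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{model} and \eqref{size}.
\begin{enumerate}
\item We have $\max_{r\le K\le d}|\hat E_K-\hat F_K|=o(d)$.
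\item Let $N_l\ge(1+\delta)d_l$ for all $l$ and a fixed $\delta>0$. Let $L$ be an affine subspace of dimension $K\ge r$, possibly depending on the data, with $E(L)\le\hat E_K+o(d)$. Then the distances $\dist(x_i,L)$ differ from their class averages by $o(d)$ in the $\ell_1$ norm.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Removing $k$ dimensions from a linear subspace raises each $R_l$ by at most $\sum_{j\le k}\lambda_j(YY^\tT)$. By Lemma \ref{lem:conc}, a change of $K$ by $o(d)$ therefore changes $\hat F_K$ by $o(d)$, uniformly in $K$. Adjoining the $s_i$ to a minimizer of $F$ and using the Cauchy--Schwarz inequality in each class, we obtain
\[
\hat E_K\le\hat F_{K-r}=\hat F_K+o(d).
\]
Conversely, let $L$ be affine of dimension $K$, and set $v_i:=\dist(x_i,L)+\eps$ with $\eps\in(0,1)$. The linear span $L'$ of $L$ and the $s_i$ has dimension at most $K':=K+r+1$, and $\dist(y_i,L')\le\dist(x_i,L)$. If $v$ is admissible, Proposition \ref{prop:avg} and \eqref{FK} give
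\begin{align}
2E(L)+\eps N&\ge\sum_i\Big(v_i+\frac{\dist(y_i,L')^2}{v_i}\Big)\ge\sum_iv_i^0+\sum_{j>K'}\lambda_j(v)\nonumber\\
&\ge\sum_i(v_i^0-v_i^\gamma)+2\hat F_{K'}-o(d),\label{lower}
\end{align}
uniformly in $L$ and $K$. We take $\gamma=0$ and let first $d\to\infty$ and then $\eps\to0$.

2. W.h.p.\ $E(L)\le M'd$, so the class averages of $v$ are bounded. Hence $v$ is admissible for some $\gamma>0$ independent of $\eps$. By \eqref{lower}, we have $v_i^0-v_i^\gamma\le M'\eps+o(1)$.

Now $\gamma(v_i^0-v_i^\gamma)$ is the difference between the arithmetic and the geometric mean of the numbers $1+\gamma v_j$ in the class of $i$. This difference is at least the variance of their square roots, as one sees by applying the inequality of the two means to the square roots \cite{Ald}. By the Cauchy--Schwarz inequality, $\|v-v^0\|_1\le M'd\sqrt{\eps+o(1)}$. The left-hand side does not depend on $\eps$, which proves the claim.
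\end{proof}

\section{Global Analysis of the Weiszfeld-like Algorithm}\label{sec:alg}

For nonzero points $p_i\in\R^d$ and $a\in\mathbb S^{d-1}$, let $P_a:=I-aa^\tT$. The iteration of \cite{NNSS} for minimizing $\sum_i\|P_ap_i\|$ is
\begin{equation}\label{iter}
a^{(t+1)}=\frac{W_{a^{(t)}}a^{(t)}}{\|W_{a^{(t)}}a^{(t)}\|},\qquad W_a:=\sum_i\frac{p_ip_i^\tT}{\|P_ap_i\|}.
\end{equation}
At an anchor direction $\pm p_i/\|p_i\|$ it either stays or takes a modified step within the span of the $p_i$. We only use that the energy never increases \cite[Lemma 4.2]{NNSS}. The successive method reads as follows.

\medskip\noindent\textbf{Algorithm 1.} Let $b$ be a geometric median of the $x_i$, and set $p_i:=x_i-b$. For $k=1,\dots,d$:
\begin{itemize}
\item[i)] draw $a^{(0)}$ uniformly from $\mathbb S^{d-1}$, independently of the data and of earlier draws;
\item[ii)] perform $T$ iterations for the nonzero $p_i$, and set $a_k:=a^{(T)}$;
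\item[iii)] replace each $p_i$ by $P_{a_k}p_i$.
\end{itemize}
The output consists of the nested subspaces $L_K:=b+\operatorname{span}\{a_1,\dots,a_K\}$.
\medskip

Each $a_k$ lies in the span of the current $p_i$, so the directions are orthonormal. If all $p_i$ vanish, we complete the basis arbitrarily.

To analyze a single run, set $u_i:=p_i/\|p_i\|$, $\tau(a):=\max_i|\langle u_i,a\rangle|$ and
\[
H:=\sum_i\|p_i\|\,u_iu_i^\tT,\qquad G(a):=\sum_i\|p_i\|\Big(1-\sqrt{1-\langle u_i,a\rangle^2}\Big).
\]
On the sphere, $G(a)$ is the energy removed by the direction $a$. As in \cite{NNSS2}, we use that $G$ is convex on the unit ball, with gradient $W_aa$ at non-anchor directions. For $\rho_t:=\|W_{a^{(t)}}a^{(t)}\|$ this gives
\begin{equation}\label{gain}
G(a^{(t+1)})-G(a^{(t)})\ge\rho_t-\langle a^{(t)},W_{a^{(t)}}a^{(t)}\rangle\ge0 .
\end{equation}
We always have $a^\tT Ha\le2G(a)$. If $\tau:=\tau(a)\le\frac12$, then $(1-\tau^2)^{-1/2}\le1+\tau^2$. Termwise comparison and the Cauchy--Schwarz inequality then give, for all $x\in\R^d$,
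\begin{equation}\label{comp}
2G(a)\le a^\tT W_aa\le(1+\tau^2)\,a^\tT Ha,\qquad|x^\tT(W_a-H)a|\le\tau^2\sqrt{x^\tT Hx\;a^\tT Ha}.
\end{equation}
The next lemma holds for arbitrary points. It is a nonlinear counterpart of the gap-free estimates for the randomly started power method \cite{KW}. The idea is that the iterates cannot approach an anchor direction before they have gained enough.

\begin{lemma}\label{lem:start}
Let $\eps\in(0,1)$. There are $T\in\mathbb N$ and $c>0$ such that the following holds for all large $d$, any family of at most $Md$ nonzero points, and uniformly distributed $a^{(0)}$.
\begin{enumerate}
\item With probability at least $1-e^{-cd}$, we have $2G(a^{(T)})\ge(1-\eps)\lambda_{\lceil\eps d\rceil}(H)$.
\item If $\sum_{j\le n}\lambda_j(H)\ge\eps\tr H$, then $G(a^{(1)})\ge c\tr H/\sqrt{nd}$ with probability at least $\frac1{20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
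1. If $\lambda_{\lceil\eps d\rceil}(H)=0$, there is nothing to prove. Otherwise we scale the points so that this eigenvalue is $1$. Choose $T\ge2/\eps$ with $(1-\eps/2)^T<\eps/4$, and set $\delta_{T-1}^2:=2^{-T}\eps/4$. Going backwards, choose $\Lambda_t:=9/\delta_t^2$ and $0<\delta_{t-1}\le\delta_t$ with
\[
t\,(2\Lambda_t/\eps)^t\,\delta_{t-1}^2\le\delta_t/3 .
\]
Let $\Pi_t$ be the spectral projector of $H$ for $[0,\Lambda_t]$. Let $\xi$ be the component of $a^{(0)}$ in the spectral subspace for $[1,\infty)$. By concentration on the sphere \cite{Led}, with probability at least $1-e^{-cd}$,
\[
\|\xi\|^2\ge\eps/2,\qquad|\langle H^t\Pi_tu_i,a^{(0)}\rangle|\le(\eps/2)^t\delta_t/3\quad\text{for all $i$ and }t<T .
\]
Suppose that these inequalities hold, but $2G(a^{(T)})<1-\eps$. By monotonicity, $\langle a^{(t)},Ha^{(t)}\rangle<1-\eps$ and $2G(a^{(t)})\ge\|\xi\|^2\ge\eps/2$ for all $t\le T$.

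We show by induction that $\tau(a^{(t)})\le\delta_t$ for $t<T$. Assume this for all $s<t$. Then these steps are given by \eqref{iter}, and $\rho_s\ge\eps/2$ by \eqref{gain} and \eqref{comp}. With $e_s:=(W_{a^{(s)}}-H)a^{(s)}$ we have
\begin{equation}\label{unroll}
\rho_0\cdots\rho_{t-1}\,a^{(t)}=H^ta^{(0)}+\sum_{s<t}\rho_0\cdots\rho_{s-1}\,H^{t-1-s}e_s .
\end{equation}
We pair this with $\Pi_tu_i$ and use \eqref{comp} and $\|(I-\Pi_t)a^{(t)}\|\le\Lambda_t^{-1/2}$. This gives
\[
\tau(a^{(t)})\le\Lambda_t^{-1/2}+\frac{\delta_t}3+\Big(\frac{2\Lambda_t}\eps\Big)^t\sum_{s<t}\delta_s^2\le\delta_t,
\]
which completes the induction.

Now \eqref{gain} and \eqref{comp} yield $\rho_t\le1-\frac34\eps+G(a^{(t+1)})-G(a^{(t)})\le2$ for $t<T$. The average of these $\rho_t$ is at most $1-\frac34\eps+\frac1{2T}\le1-\frac\eps2$. We pair \eqref{unroll} for $t=T$ with $H^{-T}\xi$, the inverse being taken on the spectral subspace for $[1,\infty)$. The result is
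\[
(1-\eps/2)^T\ge\rho_0\cdots\rho_{T-1}\ge\|\xi\|^2-2^T\delta_{T-1}^2\ge\eps/4,
\]
contrary to the choice of $T$.

2. Scale so that $\tr H=d$. Let $\xi$ be the component of $a:=a^{(0)}$ in the span of $n$ leading eigenvectors. The variable $\xi^\tT H\xi$ has mean at least $\eps$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it is at least $\eps/2$ with probability at least $\frac1{12}$. By Markov's inequality, each of the bounds $\|\xi\|^2\le100n/d$ and $a^\tT Ha\le100$ fails with probability at most $\frac1{100}$. Moreover, $\tau(a)^2\le\sqrt{\eps/2}/20$ outside an exponentially small event.

With probability at least $\frac1{20}$ all four bounds hold. Then \eqref{comp} gives
\[
\rho_0\ge\frac{\xi^\tT W_aa}{\|\xi\|}\ge\frac{\xi^\tT H\xi}{2\|\xi\|}\ge\frac\eps{40}\sqrt{d/n}
\]
and $a^\tT W_aa\le3G(a)$. By \eqref{gain}, we obtain $3G(a^{(1)})\ge G(a^{(1)})+2G(a)\ge\rho_0$.
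\end{proof}

We now apply Proposition \ref{prop:avg} a second time, along the path of the algorithm.

\begin{theorem}\label{thm:alg}
Assume \eqref{model} and \eqref{size} with $J=1$, $r=o(d/\log^2d)$ and $\|s_i\|\le d^M$. Let $T=T(d)\to\infty$, however slowly. Then, for every $\delta>0$, Algorithm 1 satisfies
\[
\max_{\delta d\le K\le d}\big(E(L_K)-\hat E_K\big)=o(d).
\]
If all $s_i$ are equal, this also holds for $\delta=0$.
\end{theorem}

\begin{proof}
Write $E_k:=E(L_k)$ and $\ell_j:=\lambda_j(YY^\tT)$, so that $\hat F_K^2=N\sum_{j>K}\ell_j$. By Theorem \ref{thm:main}, it suffices to show $E_K\le\hat F_K+o(d)$ uniformly. Fix a small $\eps>0$ and set $h:=\lceil\eps d\rceil$. Let $p_i$ be the residuals after $k$ directions and $H_k$ the associated matrix. Note that $\tr H_k=E_k$.

1. We claim that w.h.p.
\begin{equation}\label{burn}
E_h\le\sum_i\|y_i\|+\eps d\le\hat F_0+\eps d .
\end{equation}
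Let $U$ be the projection of the span of $b$ and the $s_i$ onto $\{a_1,\dots,a_k\}^\perp$. Then $\dim U\le r+1$ and $\dist(p_i,U)\le\|y_i\|$. Taking the trace of $H_k$ over $U$, we get
\[
\sum_{j\le r+1}\lambda_j(H_k)\ge\sum_{p_i\ne0}\frac{\|p_i\|^2-\dist(p_i,U)^2}{\|p_i\|}\ge E_k-\sum_i\|y_i\| .
\]
W.h.p.\ $\sum_i\|y_i\|\le M'd$. As long as the right-hand side exceeds $\eps d$, it is therefore at least a fixed fraction of $E_k$. By Lemma \ref{lem:start}.2, the next direction then reduces the energy by a factor $1-c/\sqrt{(r+1)d}$ with conditional probability at least $\frac1{20}$. Since $E_0\le\sum_i\|x_i\|\le d^{M'}$, this phase ends w.h.p.\ within $M'\sqrt{(r+1)d}\log d=o(d)$ steps. This proves \eqref{burn}.

2. Let $k\ge h$ and $v_i:=\|p_i\|+\eps$. The average $\bar v=E_k/N+\eps$ is bounded by \eqref{burn}. W.h.p., for all such $k$ and all $j$,
\[
\bar v\,\lambda_j(v)\ge\ell_{j+h}-\eps .
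\]
Otherwise $h$ consecutive terms in Proposition \ref{prop:avg}, with $\gamma=0$, would exceed $\eps/\bar v$.

We have $H_k\succeq\sum_ip_ip_i^\tT/v_i$, and $(p_1\,\dots\,p_N)-Y$ has rank at most $k+r+1\le k+h$. Hence $\lambda_h(H_k)\ge\lambda_{k+2h}(v)$. Lemma \ref{lem:start}.1 applies w.h.p.\ in all steps at once. With $\tilde E_k:=E_k+\eps N$, it gives
\[
\tilde E_{k+1}\le\tilde E_k-\frac{Nq_k}{2\tilde E_k},\qquad q_k:=(1-\eps)(\ell_{k+3h}-\eps)_+\le M'/\eps .
\]
Squaring yields $\tilde E_{k+1}^2\le\tilde E_k^2-Nq_k+q_k^2/(4\eps^2)$. We sum over $h\le k<K$ and use \eqref{burn}. W.h.p., for all $K\ge h$,
\[
E_K^2\le N\sum_{j>K}\ell_j+N\sum_{j<4h}\ell_j+M'\eps d^2,
\]
where $M'$ is independent of $\eps$. By Lemma \ref{lem:conc}.1, the claim follows as $\eps\to0$.

If the $s_i$ are equal, we may translate them to zero. Then $E_0\le\sum_i\|y_i\|\le\hat F_0$ by the definition of the geometric median, so the last display also holds for $K<h$.
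\end{proof}

If $d_1=d$ and $\|A_1^{-1}\|\le M$, then the Marchenko--Pastur law gives $\hat F_K\ge cd$ for $K\le(1-\delta)d$. In this case, the theorem says that the ratio $E(L_K)/\hat E_K$ tends to one. For $N/d$ bounded away from one, the subspaces themselves agree asymptotically, and so the global minimizers are asymptotically nested.

\begin{corollary}
In Theorem \ref{thm:alg}, let $d_1=d$, $\|A_1^{-1}\|\le M$ and $N\ge(1+\delta)d$ with $\delta>0$, and let all $s_i$ be equal. For $K=K(d)\ge1$, let $L$ be either $L_K$ or a global minimizer in \eqref{problem}. Let $\Pi$ be the projector onto its direction space and $\Pi_K$ the projector onto $K$ leading eigenvectors of $YY^\tT$. Then $\|\Pi-\Pi_K\|_F^2=o(d)$.
\end{corollary}

\begin{proof}
We may assume that $s_i=0$ and replace $L$ by its linear span, which changes $K$ by at most one. By Theorem \ref{thm:main}.2, the distances are equal up to $o(d)$ in the $\ell_1$ norm. Their squares are at most $\|y_i\|^2$. The sum of any $k$ of the $\|y_i\|^2$ is at most $\ell_1+\dots+\ell_k$, so these are uniformly integrable by Lemma \ref{lem:conc}.1. Hence $R_1(L)=E(L)^2/N+o(d)=\sum_{j>K}\ell_j+o(d)$. A computation in an eigenbasis now gives
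\[
\tr\big(|YY^\tT-\ell_KI|\,(\Pi_K-\Pi)^2\big)=\tr\big(YY^\tT(\Pi_K-\Pi)\big)=o(d).
\]
Every subsequential limit of the spectral distribution of $YY^\tT$ has a density on $(0,\infty)$ by \cite{SC}, and it has no atom at zero under our assumptions. Thus the fraction of eigenvalues within $\eta$ of $\ell_K$ is asymptotically small with $\eta$. The other eigenvectors contribute $o(d)/\eta$ to $\|\Pi_K-\Pi\|_F^2$.
\end{proof}

\section{Exact Recovery in the Presence of Outliers}\label{sec:rec}

In this section, the $z_i$ are Gaussian, $s_i=0$, and there are two classes, labeled ``in'' and ``out''. The matrices $A_\rin\in\R^{d,K}$ and $A_\rout\in\R^{d,d}$ have singular values in $[1/M,M]$. The inliers lie in the range $L_*$ of $A_\rin$. We assume $N_\rout\ge d$ and
\[
K/d\to\kappa\in(0,1),\qquad N_\rin/K\to\beta\in(1,\infty),\qquad N_\rout/d\to\alpha\in[1,\infty).
\]
After multiplying the inliers by a signal strength $\sigma>0$, the energy is $E^\sigma=E_\rout+\sigma E_\rin$, where $E_\rout$ and $E_\rin$ are the distance sums of the unscaled classes. As usual in this model, we minimize over linear subspaces of dimension $K$.

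Let $R_*:=R_\rout(L_*)$. For $w\ge0$ we define
\begin{equation}\label{thr}
R(w):=\sum_{j>K}\lambda_j(S_\rout+wS_\rin),\quad\psi(w):=\frac{N_\rout}{N_\rin}\,w\Big(\frac{R_*}{R(w)}-1\Big),\quad\hat\sigma^2:=\sup_{w>0}\psi(w).
\end{equation}
For $F^\sigma:=\sqrt{N_\rout R_\rout}+\sigma\sqrt{N_\rin R_\rin}$, the Cauchy--Schwarz inequality and its case of equality give
\begin{equation}\label{Fsigma}
\min_LF^\sigma(L)^2=\inf_{w>0}\big(N_\rout+\sigma^2N_\rin/w\big)R(w).
\end{equation}
Hence $L_*$ minimizes $F^\sigma$ if and only if $\sigma\ge\hat\sigma$. In other words,
\begin{equation}\label{ratio}
\hat\sigma=\sup_{L\ne L_*}\frac{\big(\sqrt{N_\rout R_*}-\sqrt{N_\rout R_\rout(L)}\big)_+}{\sqrt{N_\rin R_\rin(L)}} .
\end{equation}
We show that $\hat\sigma$ is also the threshold for $E^\sigma$. Theorem \ref{thm:main} has an error $o(d)$, so we need two lemmata on the neighborhood of $L_*$.

With respect to $L_*\oplus L_*^\perp$, write
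\[
S_\rout=\begin{pmatrix}S'&B\\B^\tT&S''\end{pmatrix},\qquad\sigma_\loc^2:=\frac{N_\rout}{N_\rin R_*}\tr(B^\tT DB),
\]
where $D$ is the inverse of $S_\rin$ on $L_*$, extended by zero. By the usual bounds for Gaussian singular values \cite{Ver} and Theorem \ref{thm:MP}, w.h.p.\ $\|S_\rout\|,\|S_\rin\|,\|D\|\le M'$ and $cd\le R(0)\le R(w)\le R_*\le M'd$. Gaussian concentration gives
\begin{equation}\label{equal}
\max_{i\in I_\rout}\Big|\dist(y_i,L_*)-\sqrt{R_*/N_\rout}\Big|=o(1).
\end{equation}

\begin{lemma}\label{lem:psi}
W.h.p.\ $0\le\psi(w)\le M'w$ for all $w>0$, and $|\psi(w)-\sigma_\loc^2|\le M'/w$ for all $w\ge M'$. In particular, $\hat\sigma\ge\sigma_\loc$.
\end{lemma}

\begin{proof}
The first claim follows from the bounds on $R(w)$. The $d-K$ smallest eigenvalues of $S_\rout+wS_\rin$ are at most $\|S_\rout\|$. For bounded $x$ and large $w$, the number of its eigenvalues below $x$ is the same as for
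\[
S''-B^\tT(S'+wD^{-1}-xI)^{-1}B=S''-w^{-1}B^\tT DB+O(w^{-2}),
\]
by the inertia formula for Schur complements. Here the inverses are taken on $L_*$. So these eigenvalues are within $O(w^{-2})$ of those of $S''-w^{-1}B^\tT DB$. Summation gives $R(w)=R_*-w^{-1}\tr(B^\tT DB)+O(dw^{-2})$.
\end{proof}

The next lemma uses a dual certificate and a lower bound on the spread of the inliers, in the spirit of \cite{LMTZ,MZL}. We denote the projectors onto $L$ and $L_*$ by $\Pi$ and $\Pi_*$, and set $Q:=I-\Pi$ and $Q_*:=I-\Pi_*$.

\begin{lemma}\label{lem:local}
W.h.p., for all $K$-dimensional linear subspaces $L$ simultaneously, we have $E_\rin(L)\ge c\sqrt d\,\|\Pi-\Pi_*\|_F$ and
\[
E_\rout(L_*)-E_\rout(L)\le\big(\sigma_\loc+o(1)\big)E_\rin(L)+M'E_\rin(L)^2/d .
\]
\end{lemma}

\begin{proof}
1. The vectors $(\langle x,y_i\rangle)_{i\in I_\rin}$, $x\in L_*$, form a uniformly distributed $K$-dimensional subspace of $\R^{N_\rin}$. Since $\beta>1$, Kashin's theorem \cite{Kas} states that w.h.p.\ $\|\cdot\|_1\ge c\sqrt{N_\rin}\|\cdot\|_2$ on this subspace. Thus $\sum_{i\in I_\rin}|\langle x,y_i\rangle|\ge c\sqrt d\|x\|$ on $L_*$. We insert $x=\Pi_*Q\zeta$ and average over a standard Gaussian $\zeta$. This gives $E_\rin(L)\ge c\sqrt d\,\|\Pi_*Q\|_F$. Finally,
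\[
2\|\Pi_*Q\|_F^2=2\tr(\Pi Q_*)=\|\Pi-\Pi_*\|_F^2 .
\]

2. Let $W:=\sum_{i\in I_\rout}y_iy_i^\tT/\|Q_*y_i\|$. By \eqref{equal}, it differs from $\sqrt{N_\rout/R_*}\,S_\rout$ by $o(1)$ in the operator norm. From $\|Qy\|\ge\langle Q_*y,Qy\rangle/\|Q_*y\|$ we get
\[
E_\rout(L_*)-E_\rout(L)\le\tr(\Pi\,\Pi_*WQ_*)+\tr(\Pi\,Q_*WQ_*).
\]
The second term is at most $\|W\|\tr(\Pi Q_*)\le M'E_\rin(L)^2/d$ by part 1. For $i\in I_\rin$ set $\theta_i:=Q_*WDy_i$. Then $\Pi_*WQ_*=\sum_iy_i\theta_i^\tT$ and $\theta_i\perp y_i$. The first term therefore equals $-\sum_i\langle\theta_i,Qy_i\rangle$, which is at most $\max_i\|\theta_i\|\,E_\rin(L)$.

The matrix $\Theta$ with columns $\theta_i$ has bounded operator norm w.h.p. Its law is invariant under orthogonal transformations from the right, because rotating the inlier matrix from the right changes neither its law nor $D$. Concentration on the sphere yields
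\[
\max_i\|\theta_i\|^2=\frac{\|\Theta\|_F^2}{N_\rin}+o(1)=\frac{\tr(Q_*WDWQ_*)}{N_\rin}+o(1)=\sigma_\loc^2+o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rec}
Fix $\sigma,\eps>0$, and let $\hat\sigma$ be given by \eqref{thr}. There is $c>0$ such that w.h.p.\ the following implications hold.
\begin{enumerate}
\item If $\sigma\ge\hat\sigma+\eps$, then $L_*$ is the unique global minimizer of $E^\sigma$.
\item If $\sigma\le\hat\sigma-\eps$, then every global minimizer satisfies $\|\Pi-\Pi_*\|_F^2\ge cd$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\sigma':=\sigma-\eps/2$. Since $\sigma'\ge\hat\sigma$, the minimum of $F^{\sigma'}$ is $\sqrt{N_\rout R_*}\ge E_\rout(L_*)$. By Theorem \ref{thm:main}, we have $E^{\sigma'}(L)\ge E_\rout(L_*)-o(d)$ uniformly in $L$.

Suppose that $E^\sigma(L)\le E^\sigma(L_*)=E_\rout(L_*)$. Subtracting the two inequalities gives $E_\rin(L)=o(d)$. Lemma \ref{lem:local} now implies $\sigma E_\rin(L)\le(\sigma_\loc+o(1))E_\rin(L)$. Since $\sigma\ge\sigma_\loc+\eps$, we conclude that $E_\rin(L)=0$, and hence $L=L_*$.

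2. By Lemma \ref{lem:psi}, there is $w$ in a fixed compact subset of $(0,\infty)$ with $\psi(w)\ge\sigma^2+\eps^2/2$. Then \eqref{Fsigma} and $E^\sigma\le F^\sigma$ give
\[
\min_LE^\sigma(L)^2\le N_\rout R_*-\frac{\eps^2N_\rin R(w)}{2w}\le N_\rout R_*-cd^2 .
\]
By \eqref{equal}, we have $E^\sigma(L_*)=\sqrt{N_\rout R_*}+o(d)$. So every minimizer $L$ satisfies
\[
cd\le E^\sigma(L_*)-E^\sigma(L)\le M'\sqrt d\,\|\Pi-\Pi_*\|_F .\qedhere
\]
\end{proof}

In the \emph{haystack model} \cite{LMTZ}, the outliers have covariance $I/d$ and the inliers have covariance $\sigma^2\Pi_*/K$. By Theorem \ref{thm:MP}, the spectral distribution of $S_\rout+wS_\rin$ then tends to the law whose Stieltjes transform solves
\[
g=g_\varrho\Big(z-\frac\alpha{1+g}\Big),\qquad\varrho:=(1-\kappa)\delta_0+\kappa\,\mu_{\beta,\delta_{1/w}} .
\]
Let $\mathcal R(w)$ be the integral of its increasing quantile function over $(0,1-\kappa)$.

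\begin{corollary}\label{cor:hay}
In the haystack model, $\hat\sigma$ converges in probability to $\sigma_*$, where
\[
\sigma_*^2=\frac\alpha{\beta\kappa}\,\sup_{w>0}\,w\Big(\frac{\alpha(1-\kappa)}{\mathcal R(w)}-1\Big).
\]
Thus exact recovery holds w.h.p.\ for $\sigma>\sigma_*$ and fails w.h.p.\ for $\sigma<\sigma_*$. Moreover,
\[
\sigma_0<\sigma_*\le\frac{4\sigma_0}{\sqrt{1-\kappa}},\qquad\sigma_0:=\sqrt{\frac\alpha{\beta(\beta-1)}} .
\]
For $\sigma_0<\sigma<\sigma_*$, w.h.p.\ $L_*$ is a strict local minimizer but not a global one.
\end{corollary}

\begin{proof}
1. We have $R_*/d\to\alpha(1-\kappa)$. Also $R(w)/d\to\mathcal R(w)$ locally uniformly, since these functions are w.h.p.\ uniformly Lipschitz in $w$. Lemma \ref{lem:psi} controls small and large $w$, so $\hat\sigma\to\sigma_*$.

2. By the Marchenko--Pastur law and the bound on $\|D\|$, we have $\tr D/d\to\tau_1:=\kappa/(\beta-1)$ and $\tr D^2/d\to\tau_2>0$. The components of the outliers in $L_*$ and in $L_*^\perp$ are independent of each other and of $D$. Computing Gaussian moments and using concentration, we find the following limits after division by $R_*$:
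\[
\tr(B^\tT DB):\ \tau_1,\qquad\tr(B^\tT DS'DB):\ \alpha\tau_2+\tau_1^2,\qquad\tr(B^\tT D^2BS''):\ (\alpha+1-\kappa)\tau_2 .
\]
The first one shows that $\sigma_\loc\to\sigma_0$. By Lemma \ref{lem:local}, $L_*$ is w.h.p.\ a strict local minimizer for $\sigma>\sigma_0$.

Let $L$ be the graph of $X:=tB^\tT D\colon L_*\to L_*^\perp$ for small $t>0$. The squared distance of $(p,q)\in L_*\oplus L_*^\perp$ from $L$ is $(q-Xp)^\tT(I+XX^\tT)^{-1}(q-Xp)$. Expanding in $t$ and inserting the three limits, we obtain
\[
\frac{R_\rout(L)}{R_*}=(1-t\tau_1)^2-(1-\kappa)\tau_2t^2+O(t^3)+o(1),\qquad\frac{R_\rin(L)}{R_*}\le\tau_1t^2+o(1).
\]
Now \eqref{ratio} gives $\sigma_*\ge\sigma_0\big(1+\frac{(1-\kappa)\tau_2}{2\tau_1}t-O(t^2)\big)$, which exceeds $\sigma_0$ for small $t$.

3. The spectrum of $S_\rout$ lies in an interval of length $4\sqrt\alpha+o(1)$, see \cite{Ver}. The matrix $\Pi-\Pi_*$ has trace zero, and its nuclear norm is $2\|Q\Pi_*\|_*\le2\sqrt{R_\rin(L)\tr D}$ by H\"older's inequality. Hence, for every $L$,
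\[
R_*-R_\rout(L)=\tr\big(S_\rout(\Pi-\Pi_*)\big)\le\big(4\sqrt\alpha+o(1)\big)\sqrt{R_\rin(L)\tr D}.
\]
The numerator in \eqref{ratio} is at most $\sqrt{N_\rout/R_*}\,(R_*-R_\rout(L))_+$. This yields the upper bound.
\end{proof}

\section{Remarks on the Sample Size}\label{sec:size}

For fixed $\sigma$ and $\kappa$, Corollary \ref{cor:hay} shows that the required oversampling $\beta$ of the inliers is of order $\sqrt\alpha$. The sufficient condition for the convex relaxation in \cite{LMTZ} and the threshold for Tyler's estimator \cite{LZ26} both ask for $\beta$ of order $\alpha$. Those results concern efficient methods, while ours concerns the global minimizer.

The assumption $N_l\ge d_l$ entered the reduction through the bound $\EE\omega\le1$ in Lemma \ref{lem:order}. It cannot be relaxed to $N_l\ge\alpha d_l$ for any $\alpha<1$.

\begin{example}
Let $J=1$, $A_1=I$, $s_i=0$, $N/d\to\alpha\in(0,1)$ and $K/N\to1-t$. Asymptotically, all but $o(d)$ of the $N$ largest eigenvalues of $YY^\tT$ are at least $(1-\sqrt\alpha)^2$. Hence $\hat F_K/N\ge(1-\sqrt\alpha)\sqrt t-o(1)$. A subspace through $K$ data points shows that $\hat E_K/N\le t+o(1)$. For small $t$, the two minima differ by an arbitrarily large factor.
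\end{example}

\section{Conclusions}\label{sec:concl}

For random classes with at least as many points as dimensions, the robust PCA is asymptotically a weighted PCA with one weight per class. This gives a global guarantee for the successive Weiszfeld-like algorithm and the sharp threshold for exact recovery.

The error terms are $o(d)$, so the results are informative when $K$ is proportional to $d$, and they do not settle the case of fixed $K$. The guarantee for the algorithm covers one class with low rank corruption, but not a positive fraction of outliers. It remains open whether an efficient algorithm recovers $L_*$ for all $\sigma>\sigma_*$, and what the threshold is when there are fewer than $d$ outliers.

\appendix
\section{Appendix: Concentration Uniformly over the Weights}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
1. Given $\eta>0$, we truncate, center and rescale the entries of the $z_i$. This produces bounded standardized entries with mean square error at most $\eta^2$. Let $Y'$ be the resulting data matrix. By the law of large numbers, w.h.p.\ $\|Y\|_F\le M'\sqrt d$ and $\|Y-Y'\|_F\le M'\eta\sqrt d$. Since the new entries are bounded, w.h.p.\ $\|Y'\|\le M_\eta$, see \cite{Ver}. So the $k$ largest eigenvalues of $YY^\tT$ sum to at most $2kM_\eta^2+M'\eta^2d$. This proves the first assertion.

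2. By Lidskii's inequality, the $\ell_1$ distance of two ordered spectra is at most the nuclear distance of the matrices. Replace $Y$ by $Y'$ and round the $1/v_i$ up to multiples of $\eta$. This changes $\lambda(v)$ and $\lambda^G(v)$ by at most $M'\eta d(1+1/\eps)$, uniformly in $v$. We may therefore assume that the entries are bounded and that $v$ ranges over at most $e^{M'd}$ vectors.

For $t\ge0$ consider
\[
f_t(v):=\frac1d\sum_{j=1}^d\Big(\sqrt{\lambda_j(v)}-t\Big)_+ .
\]
The numbers $\sqrt{\lambda_j(v)}$ are the singular values of $YV^{-1/2}$, where $V:=\operatorname{diag}(v)$. Hence $f_t(v)$ is a convex function of the entries of the $z_i$ with Lipschitz constant $M'/d$. By Talagrand's inequality for bounded entries, and by Gaussian concentration for Gaussian ones \cite{Led},
\[
\mathbb P\big(|f_t(v)-\EE f_t(v)|>\delta\big)\le M'e^{-c\delta^2d^2}.
\]
This bound survives the union over all $v$.

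3. Let $\mathcal H$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $YV^{-1/2}$ and its transpose. Its derivative with respect to one entry of a $z_i$ has rank at most two and norm $O(d^{-1/2})$. For fixed $z\in\mathbb C_+$, the third derivative of $d^{-1}\tr(\mathcal H-z)^{-1}$ is thus $O(d^{-5/2})$. Replacing the $O(d^2)$ entries one by one by Gaussian entries changes the expectation by $O(d^{-1/2})$, uniformly in $v$, because the first two moments agree.

The expected singular value distributions have bounded second moments. It follows that $\EE f_t(v)$ differs from its Gaussian value by $o(1)$, uniformly in $v$.

4. W.h.p.\ all spectra lie in one compact interval. There the constants and the functions $(\sqrt\lambda-t)_+$ span a dense subspace of the continuous functions. By steps 2 and 3, the spectral distribution of $C_v$ approaches the expected Gaussian one in the Wasserstein-1 distance, uniformly in $v$. For Gaussian entries this also holds in expectation, since $\|Y\|$ has bounded moments. The Wasserstein-1 distance between two spectral distributions is $1/d$ times the $\ell_1$ distance of the ordered spectra. The triangle inequality and Jensen's inequality give the second assertion.
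\end{proof}

\end{document}
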